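\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Pe}{\mathsf{P}_{\mathrm{e}}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Redundancy Versus Number of Group Tests in Distributed Computing with Attacked Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server encodes a matrix-vector product across $n$ workers, up to $L$ of which are attacked independently of the server's random choices. It locates them with $M$ parity checks, each used as a one-bit group test. A recent scheme spends one redundant worker per test, although every vector of the dual code is a valid test. This work asks how much redundancy $M$ tests require. Let $I=L\log_2(n/L)$, where $L\to\infty$ and $L=o(n)$, and let $M\ge(1+\eta)I$ for a fixed $\eta>0$. Over any large enough field, with the code fixed in advance and the tests chosen adaptively, the minimum redundancy for small error probability is shown to be
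\[
(1+o(1))\left(L+M\,h^{-1}(I/M)\right),
\]
where $h$ is the binary entropy. Thus the redundancy is half the number of tests at the counting bound, and it falls to about $2L$ with $n$ tests. In characteristic two, when $1\ll\log(M/I)\ll L$, non-adaptive tests attain the same value for $L=n^{o(1)}$ and the same order for $L\le n^{1-\Omega(1)}$.
\end{abstract}

\section{Introduction}
Coding lets a server outsource a linear computation to workers that it does not fully trust. Correct results satisfy the parity equations of the code, so a violated equation shows that one of the workers appearing in it has been attacked. A parity check is therefore a group test. Jain, Cardone and Mohajer~\cite{jain2023} built a scheme on this principle. They turn a design with $M$ tests into a parity-check matrix with $M$ rows, and obtain a code of dimension $k=n-M$. For $L$ unreliable workers, each attacked with probability $\alpha$ in each time-slot, both the number of tests and the redundancy are of order $L\log(n)/\alpha$.

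However, these are two different resources. Redundancy enlarges the sub-task of every worker, whereas a test is one linear combination evaluated at the server. They also need not be equal, since every vector in the row space of the parity-check matrix is a test. In~\cite{jain2023}, a rank-deficient parity matrix appears only in a footnote, as an unlikely accident. Here we seek it on purpose, and ask: \emph{if the server can afford $M$ tests, how small can their rank be?} The answer is that $L$ dimensions are needed to repair the incorrect results, and each further dimension pays for one informative negative outcome. Positive outcomes are free. To first order, adaptive tests succeed with redundancy $\rho$ exactly when $\sum_{j\le\rho-L}\binom{M}{j}$ reaches $\binom nL$.

Group testing is usually concerned with the number of tests alone; see~\cite{aldridge2019}. The closest earlier work that we know is in cryptography. Minematsu and Kamiya~\cite{minematsu2019} observed that linear authentication tags need to be stored only for a basis of the test matrix, and gave particular disjunct matrices of small binary rank. The idea of using dependent tests is thus theirs, in the zero-error setting. Law and Matt~\cite{law2007,matt2009} locate invalid signatures by splitting a batch, computing a few power sums, and searching over candidate positions. The first step of our adaptive routine is a search of this kind. In distributed computing, MDS codes were used for identification in~\cite{solanki2019}. To our knowledge, the optimal trade-off between rank and number of tests has not been determined, even up to a constant factor.

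We also borrow several techniques. Our converse counts outcome sequences as is done for group testing with few positive responses~\cite{debonis2016} and for zero-patterns~\cite{ronyai2001}. The adaptive scheme uses the classical egg-dropping search, the ``shape lemma'' device of writing all coordinates as polynomials in a separating one, and geometrically shrinking stages as in sparse recovery~\cite{gilbert2012}. The non-adaptive scheme combines the COMP rule~\cite{chan2011} with small random binary systems like those of~\cite{dietzfelbinger2008}.

We give four results: (i) a converse for all codes and fields (Section~\ref{sec:converse}); (ii) an adaptive scheme that matches it to first order over every large field, when $L\to\infty$ and $L=o(n)$ (Section~\ref{sec:adaptive}); (iii) a non-adaptive scheme in characteristic two, optimal in the narrower ranges of Corollary~\ref{cor:na} (Section~\ref{sec:nonadaptive}); and (iv) the first-order redundancy under intermittent attacks, when each time-slot must be resolved without delay and $\log^5 n\le\alpha L=o(n)$ (Section~\ref{sec:distributed}).

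\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The binary entropy is $h$, and $h^{-1}$ takes values in $[0,1/2]$. We let $\binom{M}{\le x}=\sum_{0\le j\le x}\binom Mj$, which is $0$ for $x<0$. Vectors in $\F^n$ are viewed as functions on $[n]$ and are multiplied pointwise. We use the standard bounds~\cite[Ch.~10]{macwilliams1977}
\begin{equation}\label{eq:binom}
\binom{M}{\le x}\le 2^{Mh(x/M)},\qquad \binom ud\ge\frac{2^{uh(d/u)}}{\sqrt{8d}},
\end{equation}
valid for $0\le x\le M/2$ and $1\le d<u$.

\section{System Model}\label{sec:model}
We work in the setting of~\cite{jain2023}. In time-slot $t\in[T]$ the server needs $\mathbf{B}\mathbf{v}_t$, where $\mathbf{B}\in\F^{r\times c}$ and $\F$ is a finite field. It splits $\mathbf{B}$ into row blocks $\mathbf{B}_1,\dots,\mathbf{B}_k$ and encodes them with an $[n,k]$ linear code with generator matrix $\mathsf{G}$. Worker $w$ stores $\mathbf{W}^{(w)}=\sum_j\mathsf{G}_{j,w}\mathbf{B}_j$ and should return $\mathbf{a}_t^{(w)}=\mathbf{W}^{(w)}\mathbf{v}_t$. The \emph{redundancy} is $n-k$.

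An unknown set $\cL$ of $L$ workers is unreliable. Each of them joins the attacked set $\cL_t$ with probability $\alpha$, independently over workers and time-slots. Worker $w$ returns
\[
\tilde{\mathbf{a}}_t^{(w)}=\mathbf{a}_t^{(w)}+\mathbf{z}_t^{(w)},
\]
where $\mathbf{z}_t^{(w)}\ne\mathbf{0}$ exactly for $w\in\cL_t$. The attacked sets and the noise vectors are assumed independent of the server's random choices, including the code.

As in~\cite{jain2023}, identification uses one bit per parity check, namely whether the check is satisfied. Decoders that use the values of the syndromes, such as Reed--Solomon decoders, lie outside this model. Over a large field the bit is a group test (Lemma~\ref{lem:check}). This leads to the following problem for a single time-slot, with an unknown attacked set $\cS$ of size at most $L$.

\noindent\textbf{A $(\rho,M)$-scheme:} \textit{The server first fixes a subspace $V\subseteq\F^n$ with $\dim V\le\rho$, which plays the role of the dual code. It then performs at most $M$ tests and outputs a set $\hat\cS$. A test is a vector $f\in V$. Its outcome is negative if $f(w)=0$ for all $w\in\cS$, and positive otherwise.}

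All choices may be random. The scheme is \emph{adaptive} if tests may depend on earlier outcomes, and \emph{non-adaptive} otherwise. The space $V$ never depends on the outcomes. Adaptivity therefore needs no interaction with the workers.

A \emph{repair vector} for $w\in\cS$ is a vector $\phi_w\in V$ that equals $1$ at $w$ and vanishes on $\cS\setminus\{w\}$. It lets the server recompute the result of $w$ from unattacked workers. The scheme \emph{succeeds} if $\hat\cS=\cS$ and every $w\in\cS$ has a repair vector. We write $\Pe$ for the largest failure probability over all fixed $\cS$ with $|\cS|\le L$.

For example, let $L=1$ and $n=Q^d$, and give the workers distinct labels $(x_1(w),\dots,x_d(w))$ with digits in a $Q$-element subset of $\F$. The test $x_j-\gamma$ is negative exactly when the attacked worker has $j$th digit $\gamma$. These $dQ$ tests find that worker, yet they span a space of dimension only $d+1$.

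\section{Group Testing with Linearly Dependent Tests}\label{sec:gt}
Throughout, we let $N=n/L$ and $I=L\log N$. For real $M\ge I$, we define
\begin{equation}\label{eq:sigma}
\sigma(M):=M\,h^{-1}(I/M).
\end{equation}
Then $\sigma(I)=I/2$. Since $h(p)\sim p\log(1/p)$ as $p\to0$, we also have
\begin{equation}\label{eq:largeK}
\sigma(KI)=(1+o(1))\frac{I}{\log K}\quad\text{as }K\to\infty.
\end{equation}

\subsection{Converse}\label{sec:converse}
\begin{theorem}\label{thm:converse}
Let $\cS$ be a uniformly random $L$-subset of $[n]$. Over any field, every adaptive $(\rho,M)$-scheme succeeds with probability at most
\[
\binom{M}{\le\rho-L}\Big/\binom nL .
\]
If only $\hat\cS=\cS$ is required, the bound holds after adding $L/(n-L+1)$.
\end{theorem}
\begin{proof}
Fix the randomness of the scheme. Call a test \emph{fresh} if it is negative and lies outside the span of the earlier negative tests. The positions of the fresh tests determine the whole run. Indeed, a test inside that span is necessarily negative, and a test outside it is negative exactly when its position is fresh.

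If the scheme succeeds on $\cS$, the repair vectors show that the restriction map $V\to\F^{\cS}$ is onto. Its kernel then has dimension at most $\rho-L$. The fresh tests are linearly independent and lie in this kernel, so there are at most $\rho-L$ of them. Hence the scheme succeeds on at most $\binom{M}{\le\rho-L}$ sets of size $L$.

Now suppose that $\hat\cS=\cS$, but some $w\in\cS$ has no repair vector. Then every $f\in V$ that vanishes on $\cS\setminus\{w\}$ vanishes at $w$. The scheme thus also outputs $\cS$ when the attacked set is $\cS\setminus\{w\}$. There are at most $\binom{n}{L-1}=\frac{L}{n-L+1}\binom nL$ such outputs.
\end{proof}

\begin{rem}\label{rem:mds}
MDS codes are far from this bound. A nonzero vector of a $\rho$-dimensional MDS space has at most $\rho-1$ zeros, and the tests up to the first negative outcome form a fixed sequence. So at most $1+M\binom{\rho-1}{L}$ sets of size $L$ are identified, and constant success probability needs $M=\Omega((n/\rho)^L)$.
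\end{rem}

\subsection{An Optimal Adaptive Scheme}\label{sec:adaptive}
The scheme splits the workers into cells that contain a bounded number of attacked workers. The few cells that it fails to resolve are left to later, much cheaper, stages. For a small $\eps\in(0,1/2]$, we set
\[
\ell=\lceil 24/\eps^3\rceil,\qquad D=\lceil 3\ell^2/\eps\rceil,
\]
and fix $\cA\subseteq\F$ with $|\cA|=D$.

A \emph{cell} is a set $\cC\subseteq[n]$ whose members carry \emph{tags} $b(w)\in\cA$. A subset $\cR\subseteq\cC$ is \emph{separated} if $|\cR|\le\ell$ and its members have distinct tags. A \emph{routine} for $\cC$ consists of a space of vectors supported on $\cC$ and a deterministic adaptive procedure with tests in that space. On any attacked set $\cR\subseteq\cC$, the procedure must output $\cR$ and repair vectors for it if $\cR$ is separated, and must abort otherwise.

\noindent\textbf{Probabilistic construction for $V$:} \textit{There are $J=\lceil L^{1/3}\rceil$ independent stages $i=0,\dots,J-1$. Let}
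\[
L_i=\max\{\eps^iL,\sqrt L\},\quad B_i=\Big\lceil\frac{(1+\eps)L_i}{\ell}\Big\rceil,\quad W_i=\frac{7\ell n}{\eps L_i}.
\]
\textit{In stage $i$, each worker independently receives a uniform cell out of $B_i$ and a uniform tag. Cells with more than $W_i$ members are discarded. Every other cell receives the routine of Proposition~\ref{prop:cost} below, with $N^\kappa=W_i$. The space $V$ is the sum of the spaces of all these routines.}

\noindent\textbf{The repair-and-test decoder:} \textit{Let $\cS_i\subseteq\cS$ be the attacked workers not found before stage $i$. The server holds a repair vector $\phi_w$ for each $w\in\cS\setminus\cS_i$, and defines}
\begin{equation}\label{eq:Pi}
\Pi_i f=f-\sum\nolimits_{w\in\cS\setminus\cS_i}f(w)\,\phi_w .
\end{equation}
\textit{It runs every routine of stage $i$, replacing each test $f$ by $\Pi_if$. If a routine outputs a worker $w$ with vector $\psi_w$, then $w$ is marked as found and $\phi_w=\Pi_i\psi_w$. The final output is the set of found workers.}

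\begin{theorem}\label{thm:adaptive}
For every $\eps_0>0$ there is a constant $C$ such that the following holds. If $L\ge C$, $n\ge CL$, $M\ge I$ and $|\F|\ge2M$, then there is an adaptive scheme with redundancy at most $(1+\eps_0)(L+\sigma(M))$, at most $(1+\eps_0)M$ tests, and $\Pe\le\exp(-L^{1/4})$.
\end{theorem}

Together with Theorem~\ref{thm:converse}, this answers our question. The deduction is in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:main}
Fix $\eta>0$ and $\delta\in(0,1)$. Let $L\to\infty$, $L=o(n)$, $M\ge(1+\eta)I$ and $|\F|\ge2M$. The least $\rho$ for which an adaptive $(\rho,M)$-scheme has $\Pe\le\delta$ is
\[
(1+o(1))\left(L+\sigma(M)\right).
\]
\end{cor}

\begin{rem}
With $(1+o(1))I$ tests, which is the counting bound, Theorem~\ref{thm:adaptive} gives redundancy $(1/2+o(1))I$. Halving the redundancy thus costs nothing to first order. With $M=LN^{1/j}$ tests, for a fixed real $j>0$, the optimum is $(j+1+o(1))L$ by~\eqref{eq:largeK}. In particular, $\sqrt{nL}$ tests need redundancy about $3L$, and $n$ tests need about $2L$. By Remark~\ref{rem:mds}, an MDS code of redundancy $2L$ needs $\Omega((N/2)^L)$ tests.
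\end{rem}

The proof of Theorem~\ref{thm:adaptive} rests on three propositions, which are proved in Appendices~\ref{app:routine}--\ref{app:stage}. We write $m=M/L$, $\tau=\sigma(M)/L$ and $p=\tau/m\le1/2$, so that
\begin{equation}\label{eq:norm}
m\,h(p)=\log N .
\end{equation}

\begin{prop}\label{prop:routine}
Let $\cC$ be a cell and $d,u,Q$ positive integers.

(A) If $\binom ud\ge|\cC|$ and $|\F|\ge u$, then $\cC$ has a routine of dimension at most $\ell+1+\ell d$ with at most $2^D+\ell u$ tests.

(B) If $Q^d\ge|\cC|$ and $|\F|\ge Q$, then $\cC$ has a routine of dimension at most $\ell+1+d$ with at most $2^D+dQ^\ell$ tests.
\end{prop}

\begin{prop}\label{prop:cost}
Let $N$ be large enough in terms of $\eps$ alone. Let $\kappa\ge1$ and $|\F|\ge(1+4\eps)\kappa\ell m$. Every cell of size at most $N^\kappa$ has a routine of dimension at most $(1+4\eps)\kappa\ell(1+\tau)$ with at most $(1+4\eps)\kappa\ell m$ tests.
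\end{prop}

\begin{prop}\label{prop:stage}
Fix a set $\cS'$ with $|\cS'|\le L_i$. Let $X$ count the members of $\cS'$ whose stage-$i$ cell $\cC$ is discarded or is such that $\cS'\cap\cC$ is not separated. Then
\[
\E[X]\le\frac{\eps|\cS'|}{2},\qquad \P[X>\eps L_i]\le\exp\Big(-\frac{\eps^2L_i}{8\ell^2}\Big).
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
We take $\eps$ small in terms of $\eps_0$, and then $C$ large in terms of $\eps$. The constants in $O(\eps)$ are absolute.

We first check by induction that all found workers are attacked and that their repair vectors are valid. If this holds before stage $i$, then by~\eqref{eq:Pi} the vector $\Pi_if$ lies in $V$, vanishes on $\cS\setminus\cS_i$, and agrees with $f$ on $\cS_i$. The routine of a cell $\cC$ therefore sees exactly the outcomes of the attacked set $\cS_i\cap\cC$. It either aborts or outputs this set. In the latter case, $\psi_w$ is supported on $\cC$ and so vanishes on all of $\cS_i\setminus\{w\}$. Hence $\Pi_i\psi_w$ is a repair vector for $w$ in $\cS$. This completes the induction, and shows that the scheme succeeds whenever $\cS_J=\varnothing$.

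The set $\cS_i$ is independent of the randomness of stage $i$, and $|\cS_{i+1}|$ is the variable $X$ of Proposition~\ref{prop:stage} for $\cS'=\cS_i$. Let $G_i$ be the event that $|\cS_j|\le L_j$ for all $j\le i$. Then $G_0$ is certain, and
\begin{align*}
\Pe&\le\max_{|\cS|\le L}\Big(\P[G_{J-1}^c]+\E\big[|\cS_J|\,\mathbf{1}_{G_{J-1}}\big]\Big)\\
&\stackrel{\rm(a)}{\le}J\exp\Big(-\frac{\eps^2\sqrt L}{8\ell^2}\Big)+L\Big(\frac{\eps}{2}\Big)^J
\stackrel{\rm(b)}{\le}\exp(-L^{1/4}).
\end{align*}
Here (a) applies the two bounds of Proposition~\ref{prop:stage} at every stage, using $\eps L_i\le L_{i+1}$ and $L_i\ge\sqrt L$, and (b) holds for large $L$.

It remains to add up the costs. For large $N$, the exponent $\kappa_i=\log W_i/\log N\ge1$ satisfies
\[
\kappa_i=1+\frac{\log(7\ell/\eps)+\log(L/L_i)}{\log N}\le1+\eps+\min\{i,\log L\}.
\]
For large $L$ we have $\ell B_i\le(1+2\eps)L_i$. Therefore
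\begin{align*}
\sum_{i<J}\ell B_i\kappa_i&\le(1+2\eps)\Big(L\sum_{i\ge0}\eps^i(1+\eps+i)\\
&\qquad\qquad\qquad+J\sqrt L\,(2+\log L)\Big)\\
&\le(1+O(\eps))L .
\end{align*}
By Proposition~\ref{prop:cost}, $\dim V\le(1+O(\eps))L(1+\tau)$, and the number of tests is at most $(1+O(\eps))Lm$. The same sum gives $(1+4\eps)\kappa_i\ell m\le2M$ for small $\eps$, so the field is large enough for every routine. Since $L\tau=\sigma(M)$ and $Lm=M$, the theorem follows.
\end{proof}

\subsection{A Non-Adaptive Scheme}\label{sec:nonadaptive}
We now let $\F$ have characteristic two, so that $\F_2\subseteq\F$. Given $K$, a target error $\delta$ and a small $\eps\in(0,1/2]$, we reset the parameters to
\begin{align*}
\ell&=\lfloor\log K\rfloor-1,& B&=\lceil(1+\eps)L/\ell\rceil,\\
J&=\Big\lceil\frac{12\ln(2L/\delta)}{\eps^3\ell}\Big\rceil,& d&=\Big\lceil\frac{\log(2n/\delta)}{(1-\eps)J}\Big\rceil .
\end{align*}

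\noindent\textbf{Probabilistic construction for the tests:} \textit{There are $J$ layers. In each layer, every worker $w$ receives a uniform cell out of $B$ and a uniform label $\mathbf{x}_w\in\F_2^{\ell+d}$. Every cell draws $2^{\ell+1}(\ell+d)$ uniform vectors $\mathbf{u}\in\F_2^{\ell+d}$. All these choices are independent. The test given by $\mathbf{u}$ equals $\langle\mathbf{u},\mathbf{x}_w\rangle$ on the cell and $0$ elsewhere. The space $V$ is spanned by the $\ell+d$ label coordinates of each cell.}

\noindent\textbf{The rank-threshold decoder:} \textit{A cell is informative if the vectors $\mathbf{u}$ of its negative tests span at least $d$ dimensions. A worker is declared attacked if it lies in the support of no negative test and at least $(1-\eps)J$ of its cells are informative.}

\begin{theorem}\label{thm:na}
For every $\eps_0>0$ there is a constant $C$ such that the following holds. If $\F$ has characteristic two, $0<\delta\le1/2$ and $C\le\log K\le L/C$, then there is a non-adaptive scheme with at most $KL\log(n/\delta)$ tests, $\Pe\le\delta$, and redundancy at most
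\[
(1+\eps_0)L\Big(1+\frac{\log(n/\delta)}{\log K}\Big)+CL\,\frac{\log(L/\delta)}{\log K}.
\]
\end{theorem}
\begin{proof}
We bound the probabilities of a false alarm, a mis-detection, and a missing repair vector.

Let $w\notin\cS$, and condition on everything except the labels of $w$. This fixes all outcomes. In an informative cell, $\mathbf{x}_w$ is orthogonal to all negative $\mathbf{u}$ with probability at most $2^{-d}$. So $w$ is declared attacked with probability at most
\begin{equation}\label{eq:fa}
2^{-(1-\eps)Jd}\le\delta/(2n).
\end{equation}

Now let $w\in\cS$. It lies in the support of no negative test. Call a layer \emph{light} if the cell of $w$ contains fewer than $\ell$ other attacked workers. Their number is binomial with mean at most $\ell/(1+\eps)$. By the Chernoff bound, a layer fails to be light with probability at most $e^{-\eps^2\ell/6}$.

In a light layer, the vectors orthogonal to all attacked labels in the cell of $w$ contain a $d$-dimensional subspace $U$. Fix it before the tests are drawn. If the cell is not informative, then for some hyperplane $U'$ of $U$, no drawn vector lies in $U\setminus U'$. Each one lies there with probability $2^{-\ell-1}$, and there are fewer than $2^d$ hyperplanes. This event thus has probability at most $2^de^{-(\ell+d)}\le e^{-\ell}$.

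The layers are independent. The probability that more than $\eps J$ of them fail to be both light and informative for $w$ is therefore at most
\begin{equation}\label{eq:md}
2^J\big(2e^{-\eps^2\ell/6}\big)^{\eps J}\stackrel{\rm(a)}{\le}e^{-\eps^3\ell J/12}\stackrel{\rm(b)}{\le}\frac{\delta}{2L},
\end{equation}
where (a) holds once $\eps^3\ell\ge12\ln4$, and (b) is the choice of $J$. Outside this event, $w$ is declared attacked.

If in some layer $\mathbf{x}_w$ is outside the span of the other attacked labels of its cell, then a linear form on that cell is a repair vector for $w$. Given the cells and the other labels, this fails in each light layer independently, with probability at most $2^{-d}$. Hence~\eqref{eq:fa} also bounds the probability that $w$ has at least $(1-\eps)J$ light layers and no repair vector. A union bound gives $\Pe\le n\cdot\frac{\delta}{2n}+L\cdot\frac{\delta}{2L}=\delta$.

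Finally, $\dim V\le\rho_0:=JB(\ell+d)$. For large $C$ we have $\ell\le\eps L$, and so
\begin{align*}
\rho_0\le(1+2\eps)L\Big[\frac{\ell+1}{\ell}\Big(1+\frac{12\ln(2L/\delta)}{\eps^3\ell}\Big)+\frac{\log(2n/\delta)}{(1-\eps)\ell}\Big].
\end{align*}
Here $\ell\ge\log K-2\ge C-2$ and $n\ge L\ge C^2$. Taking $\eps$ small and then $C$ large gives the stated redundancy, and also $\rho_0\le L\log(n/\delta)$. The number of tests is $2^{\ell+1}\rho_0\le K\rho_0$.
\end{proof}

\begin{cor}\label{cor:na}
Let $\F$ have characteristic two, $M/I\to\infty$ and $\log(M/I)=o(L)$. There are non-adaptive schemes with at most $M$ tests and

(i) redundancy $O(L+\sigma(M))$ and $\Pe\le n^{-\beta}$, if $L\le n^{1-\eta}$, for any fixed $\beta,\eta>0$;

(ii) redundancy $(1+o(1))(L+\sigma(M))$ and $\Pe\le1/L$, if $L=n^{o(1)}$.

\noindent The first is optimal in order, and the second to first order.
\end{cor}
\begin{proof}
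Apply Theorem~\ref{thm:na} with $K=M/(L\log(n/\delta))$, taking $\delta=n^{-\beta}$ in (i) and $\delta=1/L$ in (ii). In both cases $K=\Theta(M/I)$, so~\eqref{eq:largeK} gives the bounds. Optimality follows from the lower bound of Corollary~\ref{cor:main}, whose proof holds over any field.
\end{proof}

\begin{rem}
We do not determine the non-adaptive constant when $L$ is a fixed power of $n$ or $M/I$ is bounded. The zero-error trade-off, in which $\cS$ may depend on the code, also remains open.
\end{rem}

\section{Distributed Scheme}\label{sec:distributed}
We now turn any $(\rho,M)$-scheme into a computing scheme.

\subsection{Generator Matrix for Encoding}
To prevent errors from cancelling in a check, \cite{jain2023} multiplies every entry of the test matrix by an independent random scalar. This would destroy the dependencies among our tests. It is enough to use one scalar per \emph{column}, which preserves the rank. The server draws independent uniform $\xi_1,\dots,\xi_n\in\F\setminus\{0\}$, and lets $\mathsf{G}$ generate the code
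\[
\Big\{\mathbf{c}\in\F^n:\ \sum\nolimits_wf(w)\xi_w\mathbf{c}_w=0\ \text{ for all }f\in V\Big\}.
\]
Its dimension is $k\ge n-\rho$. We take $\mathsf{G}$ systematic on some information set.

\subsection{Group Testing for Identifying the Attacked Workers}
For $f\in V$, the server evaluates
\begin{equation}\label{eq:Gamma}
\Gamma_t(f):=\sum_{w\in[n]}f(w)\xi_w\tilde{\mathbf{a}}_t^{(w)}=\sum_{w\in\cL_t}f(w)\xi_w\mathbf{z}_t^{(w)},
\end{equation}
where the equality holds because the correct results satisfy every parity equation. The test is declared negative if $\Gamma_t(f)=\mathbf{0}$. The next lemma adapts~\cite[Lemma~1]{jain2023}, and is proved in Appendix~\ref{app:check}.

\begin{lemma}\label{lem:check}
In each time-slot, with probability at least $1-M/(|\F|-1)$, the run obtained from~\eqref{eq:Gamma} coincides with the run of the $(\rho,M)$-scheme on $\cS=\cL_t$.
\end{lemma}

\noindent\textbf{Computational Cost of the Tests:} Consider the non-adaptive scheme with fixed $\eps$, $\delta=n^{-\beta}$ and $M\le n$. Each worker appears in at most $J(\ell+d)=O(\log n)$ of the vectors spanning $V$, and each test combines at most $\ell+d=O(\log n)$ of them. The server evaluates $\Gamma_t$ on the spanning vectors first, and then combines the values. All tests of a time-slot thus cost $O(\frac{rn\log n}{k})$ field operations. This is the order reported in~\cite{jain2023} for $\alpha=1$, despite the larger number of tests.

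\subsection{Reconstruction of Incorrect Results and Decoding}
For $w\in\cL_t$ with repair vector $\phi_w$, \eqref{eq:Gamma} gives
\[
\mathbf{a}_t^{(w)}=\tilde{\mathbf{a}}_t^{(w)}-\xi_w^{-1}\Gamma_t(\phi_w).
\]
The server then reads $\mathbf{B}\mathbf{v}_t$ from the systematic positions. One code serves all time-slots, and it only has to handle about $\alpha L$ attacked workers at a time. This yields the following result, proved in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:alpha}
Let $\log^5n\le\alpha L=o(n)$ and $\bar I=\alpha L\log\frac{n}{\alpha L}$. Let $M\ge(1+\eta)\bar I$ for a fixed $\eta>0$, $T\le n^{O(1)}$, and $|\F|/(MT)\to\infty$. Suppose that the server has $M$ adaptive one-bit checks per time-slot. It must identify every $\cL_t$ within time-slot $t$, with overall probability $1-o(1)$, for every $\cL$ and every noise distribution allowed in Section~\ref{sec:model}. Then the least redundancy is
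\[
(1+o(1))\left(\alpha L+M\,h^{-1}(\bar I/M)\right).
\]
With this redundancy, the server also recovers every product in its own time-slot.
\end{cor}

\begin{rem}
The identified sets cover $\cL$ except with probability $Le^{-\alpha T}+o(1)$. Already for $M=2\bar I$, the redundancy is $O(\alpha L\log n)$, against order $L\log(n)/\alpha$ in~\cite{jain2023}. The test budgets differ, however: ours is per time-slot, while that of~\cite{jain2023} is a total. Our lower bound does not cover servers that postpone identification to later time-slots.
\end{rem}

\appendices

\section{Proof of Proposition~\ref{prop:routine}}\label{app:routine}
All functions below are defined on $\cC$ and extended by zero. Both spaces contain $1,b,\dots,b^\ell$, where $b$ is the tag function.

Both routines start by testing $\prod_{y\in E}(b-y)$ for every $E\subseteq\cA$ with $|E|\le\ell$. This takes at most $2^D$ tests. Such a test is negative exactly when $b(\cR)\subseteq E$. If none is negative, then $\cR$ is not separated and the routine aborts. Otherwise, the smallest negative $E$ equals $b(\cR)$. If it is empty, the routine outputs $\varnothing$.

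For $y\in E=b(\cR)$, let $\Lambda_y$ be the polynomial of degree less than $|E|\le\ell$ that equals $1$ at $y$ and $0$ on $E\setminus\{y\}$. On $\cR$, the function $\Lambda_y(b)$ is the indicator of the tag $y$. If $\cR$ is separated, these functions are therefore its repair vectors. It remains to find the members of $\cR$ and to detect repeated tags.

\emph{Routine (A).} There are $\binom ud$ tuples $(i_1,\dots,i_d)$ of positive integers with sum at most $u$. Give distinct tuples to the members of $\cC$. Fix distinct $\gamma_1,\dots,\gamma_u\in\F$, and set $x_j(w)=\gamma_{i_j(w)}$. Add to the space the $\ell d$ vectors $b^ix_j$ with $0\le i<\ell$ and $j\in[d]$.

For each $y\in E$, and for $j=1,\dots,d$ in turn, test
\[
\Lambda_y(b)\,(x_j-\gamma_i),\qquad i=1,2,\dots,
\]
until the outcome is negative. Abort if $u$ tests have been spent on $y$ without finishing. The displayed test is negative exactly when all members of $\cR$ with tag $y$ have $i_j=i$. If there is one such member, its tuple is read in $i_1+\dots+i_d\le u$ tests. If there are several, two of their tuples differ in some position $j$. All tests for that position are then positive, and the routine aborts.

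\emph{Routine (B).} Fix $\mathcal{Q}\subseteq\F$ of size $Q$, and give the members of $\cC$ distinct labels $(x_1,\dots,x_d)\in\mathcal{Q}^d$. Add only $x_1,\dots,x_d$ to the space. For each $j\in[d]$ and each map $g:E\to\mathcal{Q}$, test
\[
x_j-\sum\nolimits_{y\in E}g(y)\Lambda_y(b).
\]
This takes at most $dQ^\ell$ tests. The test is negative exactly when $x_j(w)=g(b(w))$ for all $w\in\cR$. If $\cR$ is separated, exactly one $g$ is negative for each $j$, and these maps give all the labels. If two members share a tag, no $g$ is negative for a position $j$ where their labels differ, and the routine aborts.

\section{Proof of Proposition~\ref{prop:cost}}\label{app:cost}
By~\eqref{eq:norm}, $m\ge\log N$. We may thus assume that $2^D\le\eps m$. Choose $\tau_0\ge1/\eps$, depending only on $\eps$, such that $\frac{\log(8d)}{4d}\le\frac{\eps}{1+\eps}$ for all $d\ge\tau_0$.

\emph{Case $\tau\ge\tau_0$.} We use routine (A) with
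\[
d=\lceil(1+\eps)\kappa\tau\rceil,\qquad u=\lceil d/p\rceil .
\]
Then $d\le(1+2\eps)\kappa\tau$ and $2d\le u\le(1+3\eps)\kappa m$. Moreover,
\begin{align*}
\log\binom ud&\stackrel{\rm(a)}{\ge}\frac{d\,h(p)}{p}-\frac{\log(8d)}{2}
\stackrel{\rm(b)}{\ge}\frac{d\,h(p)}{p}\Big(1-\frac{\log(8d)}{4d}\Big)\\
&\ge\frac{d\,h(p)}{(1+\eps)p}\ge\kappa m\,h(p)=\kappa\log N .
\end{align*}
Step (a) uses~\eqref{eq:binom}, $d/u\le p$, and the fact that $h(x)/x$ is decreasing. Step (b) uses $h(p)/p\ge2$. So the routine applies. Its dimension is at most $\ell+1+\ell d\le(1+2\eps)\kappa\ell(1+\tau)$, and it uses at most $2^D+\ell u\le(1+4\eps)\kappa\ell m$ tests.

\emph{Case $\tau<\tau_0$.} We use routine (B) with
\[
d=\lceil\kappa\ell(\tau+2\eps)\rceil,\qquad Q=\lceil N^{\kappa/d}\rceil .
\]
Since $\ell\ge2/\eps$, its dimension is at most $\kappa\ell(1+\tau+3\eps)$. Also,
\begin{equation}\label{eq:Btests}
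dQ^\ell\le\kappa\ell(\tau_0+2)\,2^\ell N^{1/(\tau+2\eps)} .
\end{equation}
On the other hand,
\begin{equation}\label{eq:Bbudget}
m\stackrel{\rm(c)}{\ge}\frac{\tau}{e}N^{1/\tau}\stackrel{\rm(d)}{\ge}\frac{\tau+\eps}{e}N^{1/(\tau+\eps)}\ge\frac{\eps}{e}N^{1/(\tau+\eps)} .
\end{equation}
Step (c) follows from~\eqref{eq:norm} and $h(p)\le p\log(e/p)$. Step (d) holds because $xN^{1/x}$ is decreasing for $x<\ln N$, and we may assume that $\ln N>\tau_0+1$. The exponent of $N$ in~\eqref{eq:Bbudget} exceeds that in~\eqref{eq:Btests} by at least $\eps/(\tau_0+1)^2$. Hence $dQ^\ell\le\kappa\ell m$ once $N$ is large in terms of $\eps$, and the routine uses at most $(1+\eps)\kappa\ell m$ tests.

In the two cases, respectively, $u$ and $Q$ are at most $(1+4\eps)\kappa\ell m\le|\F|$, as Proposition~\ref{prop:routine} requires.

\section{Proof of Proposition~\ref{prop:stage}}\label{app:stage}
We may assume that $\cS'\neq\varnothing$. Condition on the cells of all workers outside $\cS'$. Call a cell \emph{crowded} if it holds more than $6n/(\eps B_i)$ of them. At most $\eps B_i/6$ cells are crowded. Call a cell $\cC$ \emph{good} if it is not crowded and $\cS'\cap\cC$ is separated. A good cell has at most $6\ell n/(\eps L_i)+\ell\le W_i$ members, so it is not discarded. Thus $X\le Y$, where $Y$ counts the members of $\cS'$ outside good cells.

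A worker $w\in\cS'$ is counted by $Y$ only if one of three events occurs.
\begin{enumerate}
\item Its cell is crowded. This has probability at most $\eps/6$.
\item Its cell holds at least $\ell$ other members of $\cS'$. Their number has mean and variance at most $\ell/(1+\eps)$. Chebyshev's inequality bounds the probability by $4/(\eps^2\ell)\le\eps/6$.
\item Its cell holds at most $\ell$ members of $\cS'$, two of which share a tag. This has probability at most $\ell^2/(2D)\le\eps/6$.
\end{enumerate}
Hence $\E[Y]\le\eps|\cS'|/2\le\eps L_i/2$.

McDiarmid's inequality~\cite{mcdiarmid1989} states that a function of $j$ independent variables, each of which can change it by at most $\Delta$, exceeds its mean by $x$ with probability at most $\exp(-2x^2/(j\Delta^2))$. Here $Y$ is a function of $|\cS'|\le L_i$ independent (cell, tag) pairs. Changing one pair affects at most two cells, and each cell contributes between $0$ and $\ell$ to $|\cS'|-Y$. Taking $\Delta=2\ell$ and $x=\eps L_i/2$ gives the tail bound. Both bounds hold for every conditioning, and hence unconditionally.

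\section{Proof of Lemma~\ref{lem:check}}\label{app:check}
Condition on everything except $\xi_1,\dots,\xi_n$. This fixes the run of the $(\rho,M)$-scheme on $\cL_t$. By~\eqref{eq:Gamma}, each negative test $f$ of that run has $\Gamma_t(f)=\mathbf{0}$. For a positive test, pick $w\in\cL_t$ with $f(w)\ne0$. Since $\mathbf{z}_t^{(w)}\ne\mathbf{0}$, at most one value of $\xi_w$ gives $\Gamma_t(f)=\mathbf{0}$ once the other scalars are fixed. So, except with probability $M/(|\F|-1)$, all tests of the fixed run receive their correct outcomes. In that case the two runs coincide, by induction on the tests.

\section{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:alpha}}\label{app:cor}
Let $p_0=h^{-1}\big(\frac{1+\eta/2}{1+\eta}\big)<1/2$. The function $xh'(x)/h(x)$ is continuous and positive on $(0,p_0]$, and tends to $1$ as $x\to0$. It is thus bounded below by some $\nu=\nu(\eta)>0$. Integrating, we get
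\begin{equation}\label{eq:elastic}
h(x)/h(y)\le(x/y)^\nu,\qquad 0<x\le y\le p_0 .
\end{equation}

\emph{Corollary~\ref{cor:main}.} Fix $0<\eps<\min\{1,\eta/2\}$, and let $p=h^{-1}(I/M)$. Apply Theorem~\ref{thm:adaptive} with $\eps_0=\eps$ and with $M'=M/(1+\eps)$ in place of $M$. The scheme uses at most $M$ tests, and $\Pe\to0$. The value $p'=h^{-1}(I/M')$ satisfies $p'\le p_0$ and $h(p')=(1+\eps)h(p)$. By~\eqref{eq:elastic}, $p'\le(1+\eps)^{1/\nu}p$. The redundancy is therefore at most $(1+\eps)^{1+1/\nu}(L+\sigma(M))$.

Conversely, suppose that $\rho-L\le(1-\eps)\sigma(M)$. By~\eqref{eq:binom}, \eqref{eq:elastic} and $\binom nL\ge2^I$,
\begin{equation}\label{eq:strong}
\frac{\binom{M}{\le\rho-L}}{\binom nL}\le2^{Mh((1-\eps)p)-I}\le2^{-(1-(1-\eps)^\nu)I}\to0 .
\end{equation}
Theorem~\ref{thm:converse} then gives $\Pe\to1$. Letting $\eps\to0$ proves the corollary.

\emph{Corollary~\ref{cor:alpha}.} Let $\bar L=\alpha L$, and call an integer $L'$ \emph{typical} if $|L'-\bar L|\le\bar L^{2/3}$. By the Chernoff bound, $|\cL_t|$ is typical except with probability $2\exp(-\bar L^{1/3}/3)=n^{-\omega(1)}$. Uniformly over typical $L'$, we have $I':=L'\log(n/L')=(1+o(1))\bar I$. By~\eqref{eq:elastic}, also $h^{-1}(I'/M)=(1+o(1))h^{-1}(\bar I/M)$.

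For the upper bound, take the scheme above for the largest typical $L'$, and run it in every time-slot with the same code. It fails in a given time-slot with probability $n^{-\omega(1)}$, since $\bar L\ge\log^5n$. By Lemma~\ref{lem:check} and a union bound, the overall failure probability is at most $Tn^{-\omega(1)}+MT/(|\F|-1)=o(1)$.

For the lower bound, take any linear code, and let $V$ be its dual. Choose $\cL$ uniformly. Let the noise vectors of attacked workers be independent uniform nonzero multiples of one fixed nonzero vector. The proof of Lemma~\ref{lem:check} applies with these multipliers in the role of the $\xi_w$. Thus, with probability $1-o(1)$, the checks of the first time-slot are group tests on $\cL_1$. Given its size $L'$, the set $\cL_1$ is uniform. Suppose that the redundancy is at most $1-2\eps$ times the claimed value. Then~\eqref{eq:strong} holds uniformly over typical $L'$, and $L'/(n-L'+1)=o(1)$. By the second part of Theorem~\ref{thm:converse}, the server identifies $\cL_1$ with probability $o(1)$. Letting $\eps\to0$ completes the proof.

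\end{document}
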